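\documentclass[11pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{cond}{Condition}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}
\numberwithin{equation}{section}

\newcommand{\Ao}{\mathbf A}
\newcommand{\Wo}{\mathbf W}
\newcommand{\Mo}{\mathbf M}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Hr}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\reg}{\mathcal R}
\newcommand{\qreg}{\mathcal Q}
\newcommand{\strict}{\mathcal A}
\newcommand{\relaxed}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
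\newcommand{\nv}{\mathbf n}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\al}{\alpha}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sign}{sign}

\title{Linear rates for $\ell^1$ co-regularization:\\ a short proof and a corrected converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebner and Haltmeier introduced relaxed and strict $\ell^1$ co-regularization for compressed sensing from indirect data. They proved linear convergence rates under a source condition and restricted injectivity, and stated that these conditions are also necessary. We obtain both rate theorems, with the original hypotheses and constants, from one self-contained estimate on a sublevel set of the relaxed functional. The converse is false as stated, already for a quadratic penalty in two dimensions. We prove each of its implications that is true and give counterexamples to all others. Necessity is restored when the rate is required on the whole sublevel set. The proof consists of two short lemmas and quotes only the subdifferential sum rule.
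\end{abstract}

\section{Introduction}

Compressed sensing (CS) recovers a sparse signal from few linear measurements, with an error proportional to the noise level \cite{CRT}. For $\ell^1$-regularization and an individual signal, Grasmair, Haltmeier and Scherzer \cite{GHS08,GHS11} characterized this behavior by a source condition together with injectivity of the measurement operator on a finite-dimensional subspace. Ebner and Haltmeier \cite{EH} studied the same question when the sparse object is the image of the unknown under a further operator. This paper simplifies their analysis and corrects its converse part. All references to \cite{EH} concern the version dated May 15, 2022.

\subsection{Problem formulation}

Let $\Wo\colon\X\to\Hr$ be a forward operator and $\Ao\colon\Hr\to\Y$ a CS measurement operator. For an unknown $x_\star\in\X$ put $h_\star=\Wo x_\star$ and $y_\star=\Ao h_\star$. The task is to estimate the pair $z_\star=(x_\star,h_\star)$ from data $y^\delta$ with $\norm{y^\delta-y_\star}\le\delta$.

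\subsection{$\ell^1$ co-regularization}

Given a convex penalty $\reg$ on $\X$ and a weighted $\ell^1$-norm on $\Hr$, write for $z=(x,h)$
\[
\Mo z\coloneqq(\Wo x-h,\Ao h),\qquad \qreg(z)\coloneqq\reg(x)+\norm{h}_{1,\ka}.
\]
The \emph{relaxed} and the \emph{strict} method of \cite{EH} minimize, respectively,
\[
\relaxed_{\al,y^\delta}(z)\coloneqq\tfrac12\norm{\Mo z-(0,y^\delta)}^2+\al\qreg(z)
\qquad\text{and}\qquad
\strict_{\al,y^\delta}(x)\coloneqq\relaxed_{\al,y^\delta}(x,\Wo x).
\]
The pair $z_\star$ is a competitor in both problems. Hence the pair $z$ produced by either method satisfies
\begin{equation}\label{eq:level}
\relaxed_{\al,y^\delta}(z)\le\delta^2/2+\al\qreg(z_\star).
\end{equation}
Our approach is to study all pairs that satisfy \eqref{eq:level}.

\subsection{Main results}

The rate theorems \cite[Theorems 2.7 and 2.8]{EH} state that, for $\al=C\delta$, the Bregman error in $x$ and the norm error in $h$ are $\mathcal O(\delta)$. We prove them at full strength in Theorems~\ref{thm:relaxed} and~\ref{thm:strict}. Their hypotheses are the same up to a substitution, so one estimate on the set \eqref{eq:level} covers both, and the strict method needs no analysis of its own.

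The converse \cite[Theorem 3.4]{EH} asserts the equivalence of two versions (i), (ii) of the sufficient conditions and two rate statements (iii), (iv). It cannot be proved at full strength, because it is false. Theorem~\ref{thm:converse} shows that (i) and (ii) are equivalent and imply (iii) and (iv), and that the other six implications fail. It also shows that (iii) becomes equivalent to (i) and (ii) when it is imposed on the whole set \eqref{eq:level}. The main simplification lies here. The argument in \cite{EH} constructs a dual certificate on a finite index set by linear programming duality, and combines it with a second certificate obtained from the convergence theory of Tikhonov regularization. Lemmas~\ref{lem:growth} and~\ref{lem:tilt} need none of these steps. Proposition~\ref{prop:exact} adds a second correction that refers to exact minimizers only.

Several ingredients are known. The two computations in Section~\ref{sec:rates} are the Bregman estimate of Burger and Osher \cite{BO} (see also \cite[Lemma 3.5]{GHS11}) and the splitting of the error used in \cite{GHS08,GHS11,EH}. What we add there is the reduction of two theorems to one. Inequality \eqref{eq:growth} below is a variational source condition in the sense of \cite{HKPS,GHS08}. For the relation of such inequalities to range conditions and rates, see \cite{book,Fl,HKM}. The stability of a sharp minimum under small linear perturbations is classical \cite{Po}. It underlies Gilbert's short proof \cite{Gi} of the uniqueness criterion for finite-dimensional $\ell^1$ minimization, which is the closest precedent for Lemma~\ref{lem:tilt}. Fadili, Nghia and Tran \cite{FNT} relate sharp minima to source conditions and restricted injectivity in finite dimensions.

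Nghia, Pham and Vo \cite{NPV} showed, also in finite dimensions, that linear rates can occur without restricted injectivity, in a class of penalties containing the elastic net. They also showed that uniqueness does not give linear rates in general. Examples~\ref{ex:one} and~\ref{ex:two} realize these two effects under the hypotheses of \cite{EH}. Example~\ref{ex:three} uses the gap between rates and range conditions described by Neubauer \cite{Ne}.

\section{Linear convergence rates}\label{sec:rates}

All spaces are real Hilbert spaces, and the following assumption is in force throughout.

\begin{ass}\label{ass:A}\mbox{}
\begin{enumerate}[label=(A.\arabic*),leftmargin=1.3cm]
\item $\Wo$ and $\Ao$ are bounded linear operators.
\item $\reg\colon\X\to[0,\infty]$ is proper, convex and weakly lower semicontinuous.
\item $\norm{h}_{1,\ka}=\sum_{\la\in\Lambda}\ka_\la\abs{h_\la}$, where $h_\la=\inner{\phi_\la}{h}$ are the coefficients in a countable orthonormal basis $(\phi_\la)_{\la\in\Lambda}$ of $\Hr$, and $\ka_\la\ge a>0$.
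\item $\qreg(z_\star)<\infty$.
\end{enumerate}
\end{ass}

The last item is automatic under each of Conditions~\ref{cond:relaxed}--\ref{cond:strong} below. Let $S\coloneqq\{\la: (h_\star)_\la\ne0\}$. For finite $\Omega\subseteq\Lambda$, let $\Hr_\Omega$ be the span of $\{\phi_\la:\la\in\Omega\}$, let $\pi_\Omega$ be the orthogonal projection onto it, and let $\Ao_\Omega$ be the restriction of $\Ao$ to it. If $\Ao_\Omega$ is injective, $\Ao_\Omega^{-1}$ denotes its inverse on its finite-dimensional range. For $z=(x,h)$ we abbreviate the error, the residual and the excess penalty by
\[
e(z)\coloneqq\norm{h-h_\star},\qquad r(z)\coloneqq\norm{\Mo(z-z_\star)},\qquad q(z)\coloneqq\qreg(z)-\qreg(z_\star).
\]
Thus $r(z)^2=\norm{\Wo x-h}^2+\norm{\Ao h-y_\star}^2$.

\subsection{Auxiliary estimates}

A vector $\eta\in\Hr$ lies in the subdifferential $\partial\norm{h_\star}_{1,\ka}$ exactly when $\abs{\eta_\la}\le\ka_\la$ for all $\la$ and $\eta_\la=\ka_\la\sign (h_\star)_\la$ on $S$. For such $\eta$ put
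\[
\Omega[\eta]\coloneqq\{\la:\abs{\eta_\la}=\ka_\la\}\supseteq S,\qquad
m[\eta]\coloneqq\inf_{\la\notin\Omega[\eta]}(\ka_\la-\abs{\eta_\la}).
\]
Only finitely many $\abs{\eta_\la}$ exceed $a/2$, so $\Omega[\eta]$ is finite and $m[\eta]>0$. If $\Omega[\eta]=\Lambda$, read $1/m[\eta]=0$. The Bregman distances from $x_\star$ and $h_\star$ associated with $\xi\in\partial\reg(x_\star)$ and $\eta$ are
\begin{align*}
\D_\xi(x)&\coloneqq\reg(x)-\reg(x_\star)-\inner{\xi}{x-x_\star}\ge0,\\
\D_\eta(h)&\coloneqq\norm{h}_{1,\ka}-\norm{h_\star}_{1,\ka}-\inner{\eta}{h-h_\star}
=\sum_{\la\in\Lambda}(\ka_\la\abs{h_\la}-\eta_\la h_\la).
\end{align*}
The term with index $\la$ is at least $(\ka_\la-\abs{\eta_\la})\abs{h_\la}\ge0$. Since the $\ell^1$-norm dominates the $\ell^2$-norm,
\begin{equation}\label{eq:tail}
\norm{h-\pi_{\Omega[\eta]}h}\le\D_\eta(h)/m[\eta].
\end{equation}

\begin{definition}[Source pairs and admissible pairs]
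We call $(u,v)\in\Hr\times\Y$ a \emph{source pair} if $\Mo^*(u,v)\in\partial\qreg(z_\star)$, that is, if
\[
\xi\coloneqq\Wo^*u\in\partial\reg(x_\star)\qquad\text{and}\qquad\eta\coloneqq\Ao^*v-u\in\partial\norm{h_\star}_{1,\ka}.
\]
For $C,\delta>0$, we call $z$ \emph{$(C,\delta)$-admissible} if \eqref{eq:level} holds with $\al=C\delta$ for some $y^\delta$ with $\norm{y^\delta-y_\star}\le\delta$.
\end{definition}

\begin{lemma}[Completing the square]\label{lem:square}
Let $(u,v)$ be a source pair and let $z=(x,h)$ be $(C,\delta)$-admissible. Then, with $\rho=\norm{(u,v)}$,
\[
r(z)\le2(1+C\rho)\,\delta,\qquad
\D_\xi(x)+\D_\eta(h)\le\frac{(1+C\rho)^2}{2C}\,\delta.
\]
If $h=\Wo x$, the same holds with $\rho=\norm v$.
\end{lemma}

\begin{proof}
With $w=(u,v)$, the definitions give
\begin{equation}\label{eq:bregman}
D\coloneqq\D_\xi(x)+\D_\eta(h)=q(z)-\inner{w}{\Mo(z-z_\star)}.
\end{equation}
If $h=\Wo x$, the first component of $\Mo(z-z_\star)$ vanishes, and we may take $w=(0,v)$ instead. In either case $\norm w=\rho$. For $b=(0,y^\delta)$, inequality \eqref{eq:level} yields
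\begin{align*}
\norm{\Mo z-b+\al w}^2+2\al D
&=\norm{\Mo z-b}^2+2\al q(z)+2\al\inner{w}{\Mo z_\star-b}+\al^2\rho^2\\
&\le(\delta+\al\rho)^2.
\end{align*}
This is the bound on $D$. It also places $\Mo z$ in the closed ball of radius $\delta+\al\rho$ about $b-\al w$. That ball contains $\Mo z_\star$, which gives the bound on $r(z)$.
\end{proof}

\subsection{Relaxed $\ell^1$ co-regularization}

\begin{cond}\label{cond:relaxed}
There is a source pair $(u,v)$ for which $\Ao_{\Omega[\eta]}$ is injective.
\end{cond}

\begin{theorem}[Relaxed $\ell^1$ co-regularization]\label{thm:relaxed}
Under Condition~\ref{cond:relaxed}, every $(C,\delta)$-admissible pair $z=(x,h)$ satisfies
\[
\D_\xi(x)\le c_\rho\,\delta,\qquad\norm{h-h_\star}\le d_\rho\,\delta,
\]
where $\rho=\norm{(u,v)}$ and
\[
c_\rho\coloneqq\frac{(1+C\rho)^2}{2C},\qquad
d_\rho\coloneqq2\norm{\Ao_{\Omega[\eta]}^{-1}}(1+C\rho)+\frac{1+\norm{\Ao_{\Omega[\eta]}^{-1}}\norm{\Ao}}{m[\eta]}\,c_\rho.
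\]
If $h=\Wo x$, one may take $\rho=\norm v$.
\end{theorem}

\begin{proof}
Split $h-h_\star=p+n$ with $n=h-\pi_{\Omega[\eta]}h$ and $p\in\Hr_{\Omega[\eta]}$. Since $\norm{\Ao p}\le r(z)+\norm{\Ao}\norm n$,
\[
\norm{h-h_\star}\le\norm{\Ao_{\Omega[\eta]}^{-1}}\bigl(r(z)+\norm{\Ao}\norm n\bigr)+\norm n.
\]
Now insert \eqref{eq:tail} and the bounds of Lemma~\ref{lem:square}.
\end{proof}

Minimizers of $\relaxed_{C\delta,y^\delta}$ are admissible, so this contains \cite[Theorem 2.7]{EH} with identical constants.

\subsection{Strict $\ell^1$ co-regularization}

\begin{cond}\label{cond:strict}
There are $\nu\in\Y$, $\xi\in\partial\reg(x_\star)$ and $\eta\in\partial\norm{h_\star}_{1,\ka}$ such that $\Wo^*\Ao^*\nu=\xi+\Wo^*\eta$ and $\Ao_{\Omega[\eta]}$ is injective.
\end{cond}

Condition 2 of \cite{EH} also asks that $\Wo^*\Ao^*\nu$ be a subgradient of $\reg+\norm{\Wo(\cdot)}_{1,\ka}$ at $x_\star$, which follows from the above. The next result is therefore \cite[Theorem 2.8]{EH}.

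\begin{theorem}[Strict $\ell^1$ co-regularization]\label{thm:strict}
Assume Condition~\ref{cond:strict}, let $C,\delta>0$ and $\norm{y^\delta-y_\star}\le\delta$, and put $\rho=\norm\nu$. Every minimizer $x$ of $\strict_{C\delta,y^\delta}$ satisfies
\[
\D_\xi(x)\le c_\rho\,\delta,\qquad\norm{\Wo x-\Wo x_\star}\le d_\rho\,\delta.
\]
\end{theorem}

\begin{proof}
The pair $(u,v)=(\Ao^*\nu-\eta,\nu)$ satisfies Condition~\ref{cond:relaxed} with the same $\xi$ and $\eta$. Apply Theorem~\ref{thm:relaxed} to the admissible pair $(x,\Wo x)$.
\end{proof}

\section{Necessary conditions}\label{sec:converse}

We say that $z_\star$ is a \emph{$\qreg$-minimizing solution} if it minimizes $\qreg$ subject to $\Mo z=(0,y_\star)$. From now on we add the following hypotheses. They are those of \cite[Section 3]{EH}, except that we allow general weights and exclude the zero space.

\begin{ass}\label{ass:B}\mbox{}
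\begin{enumerate}[label=(B.\arabic*),leftmargin=1.3cm]
\item\label{B:range} $\Hr\ne\{0\}$, and every $\phi_\la$ lies in $\ran(\Wo)$. In particular $\Wo^*$ is injective.
\item\label{B:strict} $\reg$ is strictly convex.
\item\label{B:diff} If $z_\star$ is the unique $\qreg$-minimizing solution, then $\reg$ is G\^ateaux differentiable at $x_\star$.
\end{enumerate}
\end{ass}

Solutions have the form $(x,\Wo x)$, so by \ref{B:strict} there is at most one $\qreg$-minimizing solution.

\begin{cond}\label{cond:strong}
There is a source pair $(u,v)$ with $\abs{\eta_\la}<\ka_\la$ for all $\la\notin S$, and $\Ao_S$ is injective.
\end{cond}

\subsection{Auxiliary results}

We use the sum rule in the following form \cite[Chapter I, Propositions 5.6 and 5.7]{ET}. If $f$ is proper, convex and lower semicontinuous, and $F$ is real-valued, convex and continuous, then
\begin{equation}\label{eq:sum}
\partial(f+F\circ\Mo)(z)=\partial f(z)+\Mo^*\partial F(\Mo z).
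\end{equation}
The link between rates and Condition~\ref{cond:strong} is the growth property
\begin{equation}\label{eq:growth}
\exists\,\varepsilon,K>0\quad\forall z\in\X\times\Hr\colon\qquad\varepsilon\,e(z)\le q(z)+K\,r(z).
\end{equation}

\begin{lemma}[A rate gives growth]\label{lem:growth}
Suppose there are $C,c>0$ such that $e(z)<c\delta$ for all $\delta>0$ and all $(C,\delta)$-admissible $z$. Then \eqref{eq:growth} holds.
\end{lemma}

\begin{proof}
Fix $\mu\in\Lambda$ and put $L=1+\norm\Mo$. Given $z=(x,h)$ and $t>r(z)$, let $z'=(x,h\pm t\phi_\mu)$, with the sign chosen so that $e(z')^2\ge e(z)^2+t^2$. For $\delta\coloneqq e(z')/c$ we have
\[
\max\{e(z),t\}\le c\delta,\qquad r(z')\le Lt,\qquad q(z')\le q(z)+\ka_\mu t.
\]
By hypothesis $z'$ is not $(C,\delta)$-admissible. So it violates \eqref{eq:level} for $y^\delta=y_\star$, which means $\delta^2<r(z')^2+2C\delta\,q(z')$. Dividing by $\delta$ gives
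\[
e(z)/c\le\delta<2C\,q(z)+(cL^2+2C\ka_\mu)\,t.
\]
Let $t\downarrow r(z)$ and divide by $2C$.
\end{proof}

\begin{lemma}[Growth gives a certificate]\label{lem:tilt}
Property \eqref{eq:growth} implies Condition~\ref{cond:strong}.
\end{lemma}

\begin{proof}
For each $g\in\Hr$ with $\norm g\le\varepsilon$, \eqref{eq:growth} shows that $z_\star$ minimizes $\qreg(z)-\inner gh+Kr(z)$. By \eqref{eq:sum} there are $u_g\in\Hr$ and $v_g\in\Y$ with
\[
\Wo^*u_g\in\partial\reg(x_\star),\qquad
\eta^g\coloneqq\Ao^*v_g-u_g+g\in\partial\norm{h_\star}_{1,\ka}.
\]
By \eqref{eq:growth}, $z_\star$ is a $\qreg$-minimizing solution, so \ref{B:strict} and \ref{B:diff} make $\partial\reg(x_\star)$ a singleton. As $\Wo^*$ is injective, $u_g=u$ does not depend on $g$. Moreover $S$ is finite, and $\sigma\coloneqq\pi_S\eta^g$ does not depend on $g$ either.

If $g\in\Hr_S\cap\ker\Ao$ and $\norm g\le\varepsilon$, then
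\[
0=\inner{\eta^g-\eta^0}{g}=\inner{v_g-v_0}{\Ao g}+\norm g^2=\norm g^2.
\]
Hence $\Ao_S$ is injective. Next take $g=t(\eta^0-\sigma)$ with $t>0$ so small that $\norm g\le\varepsilon$, and put $v=(v_g+tv_0)/(1+t)$. Then
\[
\Ao^*v-u=\frac{\eta^g-g+t\eta^0}{1+t}=\frac{\eta^g+t\sigma}{1+t}.
\]
This vector agrees with $\sigma$ on $S$, and for $\la\notin S$ its coefficient has modulus at most $\ka_\la/(1+t)$. So $(u,v)$ is the required source pair.
\end{proof}

\subsection{Main result}

The following statements are numbered as in \cite[Theorem 3.4]{EH}, which claims that they are equivalent.\footnote{The hypothesis of that theorem is printed as ``Assumption 3''. We read it as Assumption B, the standing assumption of its section. If Condition 3 were meant, the theorem would only say that (i) implies the other items, which Theorem~\ref{thm:converse} also proves.} A \emph{$(C,\delta)$-minimizer} is a minimizer of $\relaxed_{C\delta,y^\delta}$ for some $y^\delta$ with $\norm{y^\delta-y_\star}\le\delta$.
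\begin{enumerate}[label=(\roman*)]
\item Condition~\ref{cond:strong} holds.
\item Condition~\ref{cond:relaxed} holds.
\item There is $\xi\in\partial\reg(x_\star)$ such that for every $C>0$ there is $c>0$ with $\D_\xi(x)\le c\delta$ and $e(z)\le c\delta$ for all $\delta>0$ and all $(C,\delta)$-minimizers $z=(x,h)$.
\item $z_\star$ is the unique $\qreg$-minimizing solution, and for every $C>0$ there is $c>0$ with $r(z)\le c\delta$ for all $\delta>0$ and all $(C,\delta)$-minimizers $z$.
\end{enumerate}
Let (iii$'$) be statement (iii) with ``minimizers'' replaced by ``admissible pairs''.

\begin{theorem}[Converse results]\label{thm:converse}
Under Assumptions~\ref{ass:A} and~\ref{ass:B}, statements \textup{(i)}, \textup{(ii)} and \textup{(iii$'$)} are equivalent, and they imply \textup{(iii)} and \textup{(iv)}. In general, neither \textup{(iii)} nor \textup{(iv)} implies any other statement among \textup{(i)--(iv)}.
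\end{theorem}

\begin{proof}
Under (i) we have $\Omega[\eta]=S$, so (ii) holds. Theorem~\ref{thm:relaxed} gives (ii)$\Rightarrow$(iii$'$). Lemma~\ref{lem:growth}, applied with $2c$ in place of $c$, and Lemma~\ref{lem:tilt} give (iii$'$)$\Rightarrow$(i).

Minimizers are admissible, so (iii$'$) implies (iii). The existence of a source pair already implies (iv): $z_\star$ is $\qreg$-minimizing by \eqref{eq:bregman}, it is the only such solution by \ref{B:strict}, and Lemma~\ref{lem:square} bounds $r$. The last assertion follows from Examples~\ref{ex:one}--\ref{ex:three}.
\end{proof}

The proof in \cite{EH} deduces from uniqueness that the one-sided directional derivative satisfies
\begin{equation}\label{eq:sharp}
\qreg'(z_\star;(x,g))>0\qquad\text{for all }(x,g)\in\ker\Mo\text{ with }g\ne0
\end{equation}
(see inequality (3.1) there). However, positive difference quotients can tend to zero. Adding \eqref{eq:sharp} to (iv) gives a second correct equivalence, which is not needed for the results above. We assume coercivity so that minimizers exist. The first step of the proof follows \cite[Lemma 4.1]{GHS11}.

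\begin{proposition}[Exact minimizers]\label{prop:exact}
Let $\reg$ have bounded sublevel sets. Then \textup{(i)} holds if and only if both \textup{(iv)} and \eqref{eq:sharp} hold.
\end{proposition}

\begin{proof}
We have seen that (i) implies (iv) and \eqref{eq:growth}, and \eqref{eq:growth} bounds the derivative in \eqref{eq:sharp} from below by $\varepsilon\norm g$.

Conversely, assume (iv) and \eqref{eq:sharp}. Since $\qreg$ is weakly lower semicontinuous with bounded sublevel sets, $\relaxed_{\al,y_\star}$ has a minimizer $z_\al$. The family $(z_\al)$ is bounded because $\qreg(z_\al)\le\qreg(z_\star)$, and $w_\al\coloneqq\Mo(z_\star-z_\al)/\al$ is bounded by (iv). By \eqref{eq:sum} we have $\Mo^*w_\al\in\partial\qreg(z_\al)$, that is,
\[
\qreg(z)\ge\qreg(z_\al)+\inner{w_\al}{\Mo(z-z_\star)}+\al\norm{w_\al}^2\qquad\text{for all }z.
\]
Along a sequence $\al\to0$, let $(z_\al,w_\al)$ converge weakly to $(\bar z,w)$. Then $\Mo\bar z=\Mo z_\star$, so $\liminf\qreg(z_\al)\ge\qreg(\bar z)\ge\qreg(z_\star)$. Passing to the limit shows that $w=(u,v)$ is a source pair.

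By Lemma~\ref{lem:tilt} it remains to prove \eqref{eq:growth}. If it fails, take $\varepsilon=1/k$ and $K=\norm w+k$. By \eqref{eq:bregman} we obtain $z^k=(x^k,h^k)$ with $\D_\eta(h^k)+k\,r(z^k)<e(z^k)/k$. The unit vectors $g^k=(h^k-h_\star)/e(z^k)$ then satisfy
\[
\Ao g^k\to0,\qquad\sum_{\la\notin S}(\ka_\la\abs{g^k_\la}-\eta_\la g^k_\la)\to0,\qquad g^k-\pi_{\Omega[\eta]}g^k\to0,
\]
the last by \eqref{eq:tail}. As $\Omega[\eta]$ is finite, a subsequence converges to a unit vector $g\in\Hr_{\Omega[\eta]}\cap\ker\Ao$ with $\ka_\la\abs{g_\la}=\eta_\la g_\la$ for $\la\notin S$. By \ref{B:range}, $g=\Wo x$ for some $x$. Then $(x,g)\in\ker\Mo$, and \ref{B:diff} gives
\[
\qreg'(z_\star;(x,g))=\inner{\Wo^*u}{x}+\inner\eta g=\inner{v}{\Ao g}=0.
\]
This contradicts \eqref{eq:sharp}.
\end{proof}

\subsection{Counterexamples}

All three examples use the standard basis, weights $\ka_\la=1$, and a differentiable, strictly convex penalty with bounded sublevel sets. They satisfy Assumption B of \cite{EH}. In each, $\relaxed_{\al,y^\delta}$ is strictly convex and has exactly one minimizer. The first two share the setting
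\[
\X=\Hr=\R^2,\quad\Y=\R,\quad\Wo=\mathrm{Id},\quad\Ao h=h_1+h_2,\quad x_\star=h_\star=\one\coloneqq(1,1).
\]
Here $S=\{1,2\}$ and $\nv\coloneqq(1,-1)\in\ker\Ao$, so (i) and (ii) fail for every $\reg$.

\begin{example}[(iii) and (iv) do not imply restricted injectivity]\label{ex:one}
Let $\reg(x)=\norm x^2/2$. Then $(u,v)=(\one,2)$ is a source pair, which gives (iv) and, by Lemma~\ref{lem:square}, the Bregman estimate in (iii). The functional $\relaxed_{\al,y^\delta}$ is invariant under exchanging the two coordinates in both $x$ and $h$, so its minimizer $z$ has $h_1=h_2$. Therefore
\[
e(z)=\abs{\Ao h-y_\star}/\sqrt2\le r(z)/\sqrt2,
\]
and (iii) holds. Note that $q(z_\star+t(\nv,\nv))=t^2$ for $\abs t\le1$, so \eqref{eq:sharp} fails despite uniqueness.
\end{example}

\begin{example}[(iv) does not imply (iii)]\label{ex:two}
The function
\[
G(s\one+t\nv)\coloneqq2s+s^4+t^2+\max\{t+s^2,0\}^2
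\]
on $\R^2$ is differentiable, strictly convex and of superlinear growth. The convex conjugate $\reg\coloneqq G^*$ of such a function is finite, has the same three properties, and satisfies $\nabla\reg=(\nabla G)^{-1}$ \cite[Theorems 26.5 and 26.6]{Ro}. Also $\reg\ge-G(0)=0$. We compute
\[
\nabla G(s\one)=(1+4s^3)\one+s^2\nv.
\]
In particular $\nabla\reg(\one)=0$, so $(u,v)=(0,1)$ is a source pair and (iv) holds. For small $\tau>0$ put
\[
\al=\frac{8\tau^3}{1-3\tau},\qquad x=(1-4\tau^3)\one+\tau^2\nv,\qquad h=x-\al\tau\one.
\]
Then $\nabla\reg(x)=-\tau\one$, both entries of $h$ are positive, and
\[
x-h+\al\nabla\reg(x)=0,\qquad h-x+(\Ao h-2)\one+\al\one=0.
\]
So $(x,h)$ minimizes $\relaxed_{\al,y_\star}$. Since $\norm{h-h_\star}\ge\sqrt2\,\tau^2$ is not $\mathcal O(\al)$, (iii) fails.
\end{example}

\begin{example}[(iii) implies neither (iv) nor the source condition]\label{ex:three}
Let $\X=\Hr=\ell^2$, $\Ao=0$ and $x_\star=0$. With $\gamma_n=2^{-n}$ for $n\ge1$, put $(\Wo x)_n=\gamma_nx_n$ and $\reg(x)=\norm{x-\gamma}^2/2$. There is no source pair, since $\Wo^*u=-\gamma$ would force $u_n=-1$ for all $n$. For any data, the minimizer of $\relaxed_{\al,y^\delta}$ is given by
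\[
h=0,\qquad x_n=\frac{\al\gamma_n}{\gamma_n^2+\al},
\]
because the optimality conditions $\gamma_n^2x_n+\al(x_n-\gamma_n)=0$ and $\abs{\gamma_nx_n}\le\al$ hold. Summing two geometric series gives
\[
2\D_{-\gamma}(x)=\norm x^2\le\sum_{\gamma_n^2\le\al}\gamma_n^2+\sum_{\gamma_n^2>\al}\frac{\al^2}{\gamma_n^2}\le\frac83\,\al.
\]
As $h=h_\star$, (iii) holds. But $r(z)^2/\al^2=\sum_n\gamma_n^4/(\gamma_n^2+\al)^2\to\infty$ as $\al\to0$, so (iv) fails. The proof of (iii)$\Rightarrow$(iv) in \cite{EH} chooses $u$ with $\Wo^*u=\nabla\reg(x_\star)$, and no such $u$ exists here.
\end{example}

\section{Conclusion}

Relaxed and strict $\ell^1$ co-regularization both produce points of the sublevel set \eqref{eq:level}, and one estimate on that set proves the two rate theorems of \cite{EH}. Under Assumption~\ref{ass:B}, the source condition and restricted injectivity together are equivalent to a linear rate on the whole set. If the rate is required only of exact minimizers, neither condition is necessary.

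\end{document}
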